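# Schedules That Permit Learning in Smooth Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players of a potential game move one at a time, each with stepsizes of his own. We characterize the schedules that make all cluster points of play stationary in every such game, and those that guarantee at least one stationary cluster point. The games have compact convex strategy sets of arbitrary finite dimension and Lipschitz marginal payoffs. For gradient projection with a suitably small constant stepsize, the first property holds exactly when the order of play is almost cyclic, and the second exactly when it is quasi-cyclic. We give the corresponding criteria for individual stepsizes, for best reply with quadratic adjustment cost, and for conditional gradient play with square-summable stepsizes. When a criterion is violated, we construct an identical-interest game and a play, both depending on the schedule, for which the property fails. We also show that asynchronous fictitious play can stay away from equilibrium in a $2\times2\times2$ coordination game, although the players move almost equally often.

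**Key words:** Potential games, asynchronous play, almost cyclic order, quasi-cyclic order, fictitious play, coordinate descent, Whitney extension.

## 1 Introduction

In a potential game, every unilateral improvement raises one common function [9]. This suggests that the players need not coordinate the timing of their moves. It might be enough that nobody stops for good. We ask: *exactly how much coordination of timing does learning require?*

The question comes from Ermoliev and Flåm [4]. They treat gradient projection and costly adjustment under *almost cyclic* play, where everybody moves at bounded intervals. They then seek to dispense with such restrictions. Their Theorem 8 asserts that conditional gradient play clusters to stationary points whenever each player's stepsizes have infinite sum and finite sum of squares. We shall see that this assertion needs a further hypothesis, and we determine which one.

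Many sufficient conditions are available. Bounded intervals between moves are standard in distributed computation and coordinate descent [2], [16], and in recent work on games [17]. For certain convex problems, Tseng and Bertsekas [15] used the weaker *quasi-cyclic* order, in which complete rounds have lengths $p_k$ with $\sum 1/p_k=\infty$. Other studies activate the players at random or comparably often [3], [7], [11]. Fictitious play, which approaches the equilibria of finite potential games [10], tolerates asynchrony when the players' numbers of moves are asymptotically equal [14]. In the other direction, Powell [12] showed that exact coordinate search can cycle. We know of no earlier result that tells, for every schedule, whether it works in all smooth potential games.

Theorems 1 and 2 below do so. Their simplest consequence concerns gradient projection with a suitably small constant stepsize:

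* All cluster points are stationary, in every smooth potential game, if and only if the order is almost cyclic.
* Some cluster point is stationary, in every such game, if and only if the order is quasi-cyclic.

Thus neither classical condition can be relaxed to admit a single further order of play. Since the counterexamples have identical payoffs, the same characterization applies to nonconvex block coordinate gradient methods.

Sufficiency follows from an energy estimate of a familiar kind. The main contribution is necessity. Any schedule that violates our conditions contains a succession of nearly absent players. We build a potential in which the active players, while gaining almost nothing, pass a substantial regret from one absentee to the next. This game depends on the schedule. It has multidimensional strategies, its payoffs need not be concave in own strategy, and failure is established for one initial profile. For particular schedules, a three-player coordination game suffices.

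Section 2 describes the games and the rules of adjustment. Section 3 states the two theorems and proves sufficiency. Sections 4 and 5 prove necessity. Section 6 treats familiar schedules and fictitious play. Section 7 identifies games in which timing is irrelevant, and Section 8 concludes.

## 2 The Stage Game

The set of players is $I=\{1,\dots,n\}$, with $n\ge2$. Player $i$ chooses $x_i$ from a nonempty compact convex subset $X_i$ of a Euclidean space. Put $X=\prod_iX_i$. His payoff $\pi_i$ is differentiable in $x_i$, and for some constant $K$,
$$\|\nabla_i\pi_i(x)-\nabla_i\pi_i(x')\|\le K\|x-x'\|\qquad\text{for all }x,x'\in X.$$
There is a bounded function $P$ with the *sandwich property* of [4]: for some weights $w_i>0$, a unilateral move that gives player $i$ a gain $\gamma\ge0$ raises $P$ by at least $\gamma/w_i$. We call this a *smooth potential game*. Games with weighted potentials, and in particular games with identical payoffs, have the sandwich property.

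The *regret* of player $i$ is the continuous function
$$m_i(x):=\max_{z\in X_i}\langle\nabla_i\pi_i(x),z-x_i\rangle\ge0.$$
A profile is *stationary* if all regrets vanish. Every Nash equilibrium is stationary. The converse holds when payoffs are concave in own strategy, as in the mixed extension of a finite game.

**Definition 1** *(Schedules) A schedule is a sequence of movers $i_t\in I$ and stepsizes $\rho_t\in(0,1]$, $t=0,1,\dots$, such that $\sum_{t:\,i_t=i}\rho_t=\infty$ for each $i$.*

Stages at which several players act in succession are covered by listing their moves one by one and omitting those with stepsize zero.

At time $t$ only player $i=i_t$ changes his strategy. We consider three rules. The first is *gradient projection*,
$$x_i^{t+1}=\big[x_i^t+\rho_t\nabla_i\pi_i(x^t)\big]_i^+, \tag{G}$$
where $[\cdot]_i^+$ is the projection onto $X_i$. With this rule we always assume $K<2$. Given the normalization $\rho_t\le1$, that is the usual bound on stepsizes. The second is *best reply with adjustment cost*,
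$$x_i^{t+1}\in\arg\max_{z\in X_i}\Big\{\pi_i(z,x_{-i}^t)-\frac{\|z-x_i^t\|^2}{2\rho_t}\Big\}. \tag{A}$$
The third is *conditional gradient play*,
$$x_i^{t+1}=x_i^t+\rho_t(\tilde x_i^t-x_i^t),\qquad \tilde x_i^t\in X_i,\quad\langle\nabla_i\pi_i(x^t),\tilde x_i^t-x_i^t\rangle\ge m_i(x^t)-\rho_t. \tag{C}$$
With this rule we always assume $\sum\rho_t^2<\infty$. We also assume either that no move lowers the mover's payoff, as in [4], or that $P$ is a weighted potential. Fictitious play is an instance of (C).

Write $\Delta_t=x^{t+1}-x^t$. To treat the first two rules together, put $t^*=t$ under (G) and $t^*=t+1$ under (A). The letters $c$ and $C$, without indices, denote positive constants that may change from line to line.

**Proposition 1** *(Finite energy) Let $e_t=\|\Delta_t\|^2/\rho_t^2$ under (G) and (A), and $e_t=m_{i_t}(x^t)$ under (C). Then*
$$\sum_t\rho_te_t<\infty,\qquad e_t\ge c\,m_{i_t}(x^t)^2,\qquad\|\Delta_t\|\le C\rho_t,\qquad\Delta_t\to0.$$

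**Proof.** Let $\gamma_t$ be the gain of the mover $i=i_t$. Under (G) and (A), the optimality condition is
$$\rho_t\langle\nabla_i\pi_i(x^{t^*}),z-x_i^{t+1}\rangle\le\langle x_i^{t+1}-x_i^t,z-x_i^{t+1}\rangle\qquad\text{for all }z\in X_i.$$
It gives $m_i(x^t)\le C\|\Delta_t\|/\rho_t$. Taking $z=x_i^t$ gives $\|\Delta_t\|\le C\rho_t$ and, under (G),
$$\gamma_t\ge(1/\rho_t-K/2)\|\Delta_t\|^2\ge(1-K/2)\rho_te_t.$$
Under (A), comparison with staying put gives $\gamma_t\ge\rho_te_t/2$. Under (C), the Lipschitz condition gives $\gamma_t\ge\rho_te_t-C\rho_t^2$. In all cases the partial sums of $\gamma_t/w_{i_t}$ are bounded above, because $P$ is bounded. Hence $\sum\rho_te_t<\infty$.

Under (G) and (A), we have $\|\Delta_t\|^2\le\rho_te_t\to0$. Under (C), the remaining claims follow from boundedness of $X$ and of the regrets, together with $\rho_t\to0$. □

## 3 Schedules of Play

We measure time by accumulated stepsize. Put $u_t=\sum_{s<t}\rho_s$, and let move $t$ occupy the interval $[u_t,u_{t+1})$. For a bounded interval $J$ of length $|J|$, let $\tau_i(J)$ be the measure of the part of $J$ occupied by moves of player $i$. Put
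$$\mu(J):=\min_{i\in I}\tau_i(J).$$
This is the activity of the least active player during $J$.

**Definition 2** *A schedule is*

* *almost cyclic if $\liminf_{u\to\infty}\mu([u,u+M])>0$ for some $M>0$;*
* *finely almost cyclic if this holds for every $M>0$;*
* *quasi-cyclic if there are disjoint bounded intervals $J_k\subset[0,\infty)$ with*
$$\sum_k\min\{\mu(J_k),\,1/|J_k|\}=\infty; \tag{1}$$
* *finely quasi-cyclic if, for every $M>0$, there are disjoint intervals $J_k\subset[0,\infty)$ of length at most $M$ with $\sum_k\mu(J_k)=\infty$.*

For unit stepsizes, the first and third notions reduce to the classical ones; see Corollary 1.

Call a schedule *safe* for a rule if, in every smooth potential game, every play that follows the rule and the schedule has only stationary cluster points. Call it *weakly safe* if every such play has at least one stationary cluster point. The standing assumptions attached to each rule in Section 2 are understood.

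**Theorem 1** *(Gradient projection and costly adjustment) For each of the rules (G) and (A), a schedule is safe if and only if it is almost cyclic. It is weakly safe if and only if it is quasi-cyclic.*

**Theorem 2** *(Conditional gradient play) For rule (C), a schedule with $\sum\rho_t^2<\infty$ is safe if and only if it is finely almost cyclic. It is weakly safe if and only if it is finely quasi-cyclic.*

In both theorems, failure occurs already in a game with identical payoffs, $K\le1$, and strategy sets of dimension at most $n+14$. In the counterexamples for (C), each $\tilde x_i^t$ is the unique exact maximizer of the linearized payoff, and every move strictly raises the mover's payoff.

**Proof of sufficiency.** Interpolate play linearly, so that $x(u_t)=x^t$, and put $e(u)=e_t$ on $[u_t,u_{t+1})$. By Proposition 1, $e$ is integrable.

Fix $\varepsilon>0$. Choose $\eta>0$ so that no regret varies by more than $\varepsilon/2$ over a distance $2\eta$. Let $J$ be an interval, with left endpoint $a$, so late that all moves meeting it have $\|\Delta_t\|\le\eta$. Suppose $m_i(x(a))\ge\varepsilon$ for some $i$.

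If $x(u)$ stays within distance $\eta$ of $x(a)$ on $J$, then $m_i(x^t)\ge\varepsilon/2$ for every move meeting $J$. Hence $\int_Je\ge c\mu(J)$. Under (C) the speed of $x(\cdot)$ is bounded, so this case applies whenever $|J|\le M_\varepsilon$, for a suitable $M_\varepsilon>0$.

Under (G) and (A), we have $e=\|\dot x\|^2$. If play travels farther than $\eta$, the Cauchy–Schwarz inequality gives $\int_Je\ge\eta^2/|J|$. Altogether,
$$\int_Je\ge\begin{cases}c\min\{\mu(J),1/|J|\}&\text{under (G) and (A),}\\ c\,\mu(J)&\text{under (C), if }|J|\le M_\varepsilon.\end{cases} \tag{2}$$

Suppose some cluster point is not stationary. Then, for some $\varepsilon$, inequality (2) applies to $[u_t,u_t+M]$ for infinitely many $t$. Here $M$ is arbitrary under (G) and (A), and $M=M_\varepsilon$ under (C). The integrals tend to zero, so the schedule is not almost cyclic, respectively not finely almost cyclic.

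Suppose no cluster point is stationary. Then, for some $\varepsilon$, inequality (2) applies to all sufficiently late intervals. In any disjoint family, the intervals that begin before a fixed time contribute a finite amount to $\sum\mu(J_k)$. Summing (2) over the others shows that the schedule is not quasi-cyclic, respectively not finely quasi-cyclic. □

## 4 Relays of Absent Players

We first extract a common structure from the schedules that violate Definition 2. The label $0$ will mean "nobody", and we put $\tau_0\equiv0$.

**Definition 3** *(Relays) A relay consists of consecutive nonempty half-open intervals $W_0,W_1,\dots$, called windows, and labels $a_0,a_1,\dots\in I\cup\{0\}$. The windows cover a half-line and have their endpoints among the $u_t$. The numbers*
$$d_k:=\tau_{a_k}(W_k)+\tau_{a_{k+1}}(W_k)$$
*must have a finite sum. The relay is slow if $\sum1/|W_k|<\infty$, and steady if $\inf|W_k|>0$.*

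During $W_k$, regret will be passed from $a_k$ to $a_{k+1}$. Both are then almost inactive.

**Lemma 1**

*(i) A schedule that is not almost cyclic has a slow relay with infinitely many nonzero labels.*

*(ii) A schedule that is not quasi-cyclic has a slow relay with all labels nonzero.*

*(iii) If $\rho_t\to0$, both statements remain true with "finely" added to the hypothesis and "slow" replaced by "steady".*

**Proof.** (i) Choose successive intervals $J_k$ of length $2^{k+1}+3$ with $\mu(J_k)\le2^{-k}$, each followed by a gap of length at least $2^k$. Since $\rho_t\le1$, each $J_k$ contains two adjacent windows of length at least $2^k$. Take the stretches between these pairs as windows too. At the common endpoint of the pair in $J_k$, use as label a player least active in $J_k$. Use the label $0$ at all other endpoints. This is the required relay.

(ii) For $u\ge0$, let $\ell(u)$ be the unique $r>0$ with
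$$r\,\mu([u-r,u+r])=1. \tag{3}$$
This is an analogue of the critical radius of Shen [13]. It exists because the left side of (3) is continuous, starts at zero, tends to infinity, and increases strictly where it is positive.

Since $\mu(J)\le|J|/2$, we have $\ell\ge1$. Inclusion of intervals shows that $\ell$ is 1-Lipschitz. Moreover, $u-\ell(u)\to\infty$. Indeed, for fixed $U$ and large $u$, the left side of (3) exceeds $1$ at $r=u-U$.

Define
$$\xi_0=0,\qquad\ell_k=\ell(\xi_k),\qquad\xi_{k+1}=\xi_k+\ell_k/4,\qquad B_k=[\xi_k-\ell_k,\xi_k+\ell_k].$$
We claim that $\sum1/\ell_k<\infty$.

From any finite family of the $B_k$, select a shortest member, remove all members that meet it, and repeat. Suppose a selected interval $B$ has radius $r$. The members removed with it whose radii lie in $[2^pr,2^{p+1}r)$ have centers within $3\cdot2^pr$ of its center. These centers are at least $2^pr/4$ apart, so there are at most $25$ of them. Summing over $p\ge0$, the members removed with $B$, including $B$ itself, contribute at most
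$$50/r=100\min\{\mu(B),1/|B|\}$$
to $\sum1/\ell_k$. If that series diverged, there would therefore be arbitrarily late finite disjoint families, each contributing at least $1$ to (1). The schedule would be quasi-cyclic. This proves the claim.

In particular, $\ell_k\to\infty$. Round each $\xi_k$ up to the nearest $u_t$, call the result $\hat\xi_k$, and put $W_k=[\hat\xi_k,\hat\xi_{k+1})$. Then $|W_k|\ge\ell_k/4-1$. Since $\ell_{k-1}\le4\ell_k/3$, we have $W_{k-1}\cup W_k\subset B_k$ for large $k$. Let $a_k$ be a player least active in $B_k$. Then
$$\tau_{a_k}(W_{k-1}\cup W_k)\le1/\ell_k.$$
After finitely many windows are discarded, we have a slow relay.

(iii) If $\liminf_u\mu([u,u+M])=0$, repeat the proof of (i) with intervals $J_k$ of length $M$ and gaps of length at least $M$. Each sufficiently late $J_k$ contains two adjacent windows of length at least $M/3$.

If the schedule is not finely quasi-cyclic, let $M$ witness this. Cut a late half-line into windows with lengths in $[M/4,M/2]$. Let $a_k$ be least active in $W_{k-1}\cup W_k$. These unions form two disjoint families of intervals of length at most $M$. Hence $\sum\tau_{a_k}(W_{k-1}\cup W_k)<\infty$. □

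## 5 A Game for Every Relay

We shall prescribe the play and the marginal payoffs along it, and then find a potential that fits. The tool is the extension theorem of Whitney [19] and Glaeser [5], in the following form; see also Wells [18].

**Extension theorem.** *Let $x^t,g^t\in\mathbb R^N$ and $p^t\in\mathbb R$ satisfy, for all $s<t$,*
$$\|g^t-g^s\|\le\lambda\|x^t-x^s\|,\qquad|p^t-p^s-\langle g^s,x^t-x^s\rangle|\le\lambda\|x^t-x^s\|^2.$$
*Then there is a differentiable $P:\mathbb R^N\to\mathbb R$ with $P(x^t)=p^t$ and $\nabla P(x^t)=g^t$, whose gradient has Lipschitz constant at most $C_N\lambda$. The constant $C_N$ depends at most on $N$.*

We always take $p^{t+1}=p^t+\langle g^t,x^{t+1}-x^t\rangle$. The second condition then reads
$$\Big|\sum_{s\le r<t}\langle g^r-g^s,x^{r+1}-x^r\rangle\Big|\le\lambda\|x^t-x^s\|^2. \tag{4}$$

The difficulty is that play must travel infinitely far in a bounded set. When it returns close to an earlier position, the potential gained in between must be compatible with the *square* of the distance. The next lemma provides a curve whose laps are far enough apart. Its digit coding goes back to Whitney's example [20] of a function that is not constant on a connected set of critical points.

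**Lemma 2** *(A dial) Let $\beta_0,\beta_1,\dots\ge0$ have sum at most $1$. There is a smooth curve $\Lambda:[0,\infty)\to\mathbb R^{10}$, with $\Lambda,\Lambda',\Lambda''$ bounded by an absolute constant, such that for $\sigma\le\sigma'$,*
$$\sigma'-\sigma\le\|\Lambda(\sigma')-\Lambda(\sigma)\|\qquad\text{if }\sigma'-\sigma\le\tfrac12, \tag{5}$$
$$\sum_{q=\lfloor\sigma\rfloor}^{\lfloor\sigma'\rfloor}\beta_q\le144\,\|\Lambda(\sigma')-\Lambda(\sigma)\|^2\qquad\text{if }\sigma'-\sigma>\tfrac12. \tag{6}$$

**Proof.** For $A\in[0,1)$, fix an expansion in base $16$. Identify its $p$-th digit with a vector $\omega_p\in\{0,1\}^4$, and put $b(A)=\sum_{p\ge1}4^{-p}\omega_p$. If two expansions first differ at place $p$, then $|A-A'|\le16^{1-p}$ and $\|b(A)-b(A')\|\ge\frac23\,4^{-p}$. Thus
$$|A-A'|\le36\,\|b(A)-b(A')\|^2.$$
With $\beta_{-1}=0$, put
$$A_q=\tfrac14\sum_{0\le r<q}(\beta_{r-1}+\beta_r+\beta_{r+1}),\qquad b_q=b(A_q).$$

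The curve has three parts. The first is $(\cos2\pi\sigma,\sin2\pi\sigma)$. The second equals $b_q$ when $|\sigma-q|\le0.4$. The third equals $b_q$ when $|\sigma-q-\frac12|\le0.4$, and equals $b_0$ on $[0,0.1]$. On the remaining intervals, interpolate with a fixed smooth step function.

The first part gives (5). It also gives (6) if $\sigma'-\sigma$ is at distance at least $0.1$ from the integers. Otherwise, $\sigma'-\sigma$ is within $0.1$ of an integer $p\ge1$. Now $\sigma$ is within $\frac14$ of some $q$ or $q+\frac12$. So one of the last two parts equals $b_q$ at $\sigma$ and $b_{q+p}$ at $\sigma'$. Since $\lfloor\sigma\rfloor\ge q-1$ and $\lfloor\sigma'\rfloor\le q+p$, the sum in (6) is at most
$$4(A_{q+p}-A_q)\le144\,\|b_{q+p}-b_q\|^2.\qquad\square$$

**Proposition 2** *(Realizing a relay) Suppose that the schedule has a slow relay and the rule is (G) or (A), or that it has a steady relay and the rule is (C). Then there are a game with identical payoffs and $K\le1$, a play, and an $\varepsilon>0$ such that, for all large $k$, we have $\max_im_i(x^t)\ge\varepsilon$ in each of the following cases:*

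* *$u_t$ is the left endpoint of $W_k$, and $a_k\ne0$;*
* *$u_t\in W_k$, and both $a_k$ and $a_{k+1}$ are nonzero.*

**Proof.** For each window choose a *driver* $j_k\in I$ with
$$M_k:=\tau_{j_k}(W_k)\ge|W_k|/n.$$

Under (G) and (A), put $\delta=\sum_k(d_k+1/M_k)$. By discarding initial windows we can make $\delta$ as small as we wish. We assume $\delta\le\frac12$.

Under (C), merge and extend initial windows so that $W_0$ begins at $0$ and contains all moves with $\rho_t>\frac12$. Reset $a_0=a_1=0$, and put $\delta=1+\sum_kd_k$.

Let $W_0$ begin at $u_T$. Unless otherwise stated, we consider times $t\ge T$. The constants $C$ in this proof depend only on $n$.

*Step 1: Odometers.* Each player $j$ gets a nondecreasing sequence $\sigma_j^t$. It starts at $\sigma_j^T=0$ and changes only when he moves.

Under (C), a move of player $j$ adds $2\rho_t/\inf_kM_k$ to $\sigma_j^t$.

Under (G) and (A), it adds $\rho_tv_j^{t^*}$, with speeds defined as follows. Let $V_k$ be the closed interval, of length $M_k$, swept by the driver's own clock $\tau_{j_k}([0,u))$ as $u$ runs through $W_k$. Put
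$$L_j(z)=\inf_{k:\,j_k=j}\{M_k+\operatorname{dist}(z,V_k)\},\qquad v_j^t=\frac2{L_j(\tau_j([0,u_t)))}.$$
If $j$ never drives, put $v_j^t=0$; the estimates for his odometer are then trivial.

The function $L_j$ is 1-Lipschitz and at least $1/\delta\ge2$. So it changes by at most a factor $2$ during one move. Define $E_j^t=\rho_t(v_j^t)^2$ if $i_t=j$, and $E_j^t=0$ otherwise. Then
$$v_j^t\le2\delta,\qquad|v_j^{t+1}-v_j^t|\le E_j^t,\qquad\sum_tE_j^t\le16\int_{\mathbb R}L_j^{-2}\le48\delta. \tag{7}$$
The last bound uses $\int_{\mathbb R}(M_k+\operatorname{dist}(z,V_k))^{-2}dz=3/M_k$. Under (C), put $E_j^t=0$.

Under all three rules, the odometer of $j_k$ advances by at least $2$ during $W_k$. Choose an integer $q_k$ such that it traverses the whole *lap* $[q_k,q_k+1]$ during that window.

*Step 2: Signals and dials.* Fix a smooth function $\psi:[0,1]\to[-1,1]$ that equals $1$ near $0$ and $-1$ near $1$. Give player $j$ a *signal* $S_j(\sigma)\in[-1,1]^n$, starting with all components equal to $1$. It is constant except on the laps $[q_k,q_k+1]$ with $j_k=j$ and $a_k\ne a_{k+1}$. On such a lap, the components numbered $a_k$ and $a_{k+1}$ equal their values at $q_k$ times $\psi(\sigma-q_k)$. A label $0$ is ignored here.

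Put $\chi_i=-1$ if $i=a_0$, and $\chi_i=1$ otherwise. Define
$$G_i^t=\frac12\Big(1-\chi_i\prod_jS_{ji}(\sigma_j^t)\Big).$$
Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors, and let $\mathbf e_0=0$. During $W_k$ only the driver's signal changes. By induction on $k$,
$$G^t=\mathbf e_{a_k}\text{ at the start of }W_k,\qquad G^t\in[\mathbf e_{a_k},\mathbf e_{a_{k+1}}]\text{ throughout }W_k. \tag{8}$$

Next, give lap $q$ of player $j$ a *budget*. It is the sum of the $E_j^t$ with $\lfloor\sigma_j^t\rfloor=q$, increased by $d_{k-1}+d_k+d_{k+1}$ if $(j,q)=(j_k,q_k)$. Here $d_{-1}=0$. Each player's budgets sum to at most $51\delta$. Divide them by $51\delta$, and let $\Lambda_j$ be the curve supplied by Lemma 2. Put
$$\Gamma_j(\sigma)=\big(\Lambda_j(\sigma),S_j(\sigma),\exp(-\sigma)\big)\in\mathbb R^{n+11}.$$
This curve and its first two derivatives are bounded by $C$.

For a given pair $s<t$, write
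$$D_j=\|\Gamma_j(\sigma_j^t)-\Gamma_j(\sigma_j^s)\|,\qquad D^2=\sum_jD_j^2.$$
Call $j$ *short* if $\sigma_j^t-\sigma_j^s\le\frac12$, and *long* otherwise. For a short player, (5) gives $\sigma_j^t-\sigma_j^s\le D_j$. For a long player, (6) shows that the budgets of laps $\lfloor\sigma_j^s\rfloor,\dots,\lfloor\sigma_j^t\rfloor$ sum to at most $C\delta D_j^2$.

*Step 3: The coordinates that carry regret.* Each player $i$ will have a scalar coordinate $y_i$, with marginal payoff proportional to $G_i$. Consider any sequence $y^t\in\mathbb R^n$ of the following kind. During $W_k$, the coordinate $y_i$ changes only when $i$ moves and $i\in\{a_k,a_{k+1}\}$. It then increases by at most $\rho_t$.

We claim that for all $s<t$,
$$\|G^t-G^s\|\le CD,\qquad\Big|\sum_{s\le r<t}\langle G^r-G^s,y^{r+1}-y^r\rangle\Big|\le C(1+\delta)\big(D^2+\|y^t-y^s\|^2\big). \tag{9}$$
The first bound holds because $G$ is a polynomial in the signals. Since $y$ is monotone, the sum in the second is bounded in absolute value by
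$$\max_{s\le r\le t}\|G^r-G^s\|\cdot\|y^t-y^s\|_1. \tag{10}$$

Let $\mathcal K$ be the set of $k$ such that $j_k$ is long and the open lap $(q_k,q_k+1)$ meets $[\sigma_{j_k}^s,\sigma_{j_k}^t]$. If $\mathcal K$ is empty, only the signals of short players change between $s$ and $t$. The first factor in (10) is then at most $CD$, which proves the claim.

Suppose $\mathcal K$ is not empty. The indices of the windows that meet $[u_s,u_t)$ form a block of consecutive integers containing $\mathcal K$. All of them, except possibly the first and last, belong to $\mathcal K$, because a driver advances by at least $2$ in a complete window. Thus every index in the block is within distance $1$ of $\mathcal K$. By the choice of budgets,
$$\|y^t-y^s\|_1\le\sum_{k\in\mathcal K}(d_{k-1}+d_k+d_{k+1})\le C\delta D^2.$$
The first factor in (10) is bounded, so (9) follows again.

*Step 4: Completion for (G) and (A).* Define
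$$g_j^t=v_j^t\,\Gamma_j'(\sigma_j^t),\qquad c_j^T=\Gamma_j(0),$$
and let a move of $j$ at time $t$ add $\rho_tg_j^{t^*}$ to $c_j^t$. The vector $c_j^t$ stays unchanged when others move.

Fix $j$ and $s<t$. Put $E=\sum_{s\le r<t}E_j^r$ and $h=\sigma_j^t-\sigma_j^s$. The quantity $E_j^r$ is within a factor $2$ of $v_j^r(\sigma_j^{r+1}-\sigma_j^r)$. For a short player this gives $E\le4\delta h\le4\delta D_j$. For a long player the budgets give $E\le C\delta D_j^2$. Since $D_j\le C$, we have $E\le C\delta D_j$ in both cases.

By Taylor's formula and $\rho_r\le1$,
$$\big\|c_j^t-c_j^s-\Gamma_j(\sigma_j^t)+\Gamma_j(\sigma_j^s)\big\|\le C\sum_{s\le r<t}(\sigma_j^{r+1}-\sigma_j^r)^2\le CE.$$
For small $\delta$ it follows that
$$D_j/2\le\|c_j^t-c_j^s\|\le2D_j. \tag{11}$$
In particular, the sequence $c_j^t$ is bounded. We next show that
$$\|g_j^t-g_j^s\|\le C\delta D_j,\qquad\Big|\sum_{s\le r<t}\langle g_j^r-g_j^s,c_j^{r+1}-c_j^r\rangle\Big|\le C\delta D_j^2. \tag{12}$$

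By (7), $|v_j^r-v_j^s|\le E$ for $s\le r\le t$. If $j$ is short, this gives $\|g_j^r-g_j^s\|\le C\delta h$. The path of $c_j$ between the two times has length at most $Ch$, and $h\le D_j$. So (12) holds.

If $j$ is long, then
$$2E\ge\sum_{s\le r<t}v_j^r(\sigma_j^{r+1}-\sigma_j^r)\ge(v_j^s-E)h.$$
Since $h>\frac12$, we get $v_j^s\le5E$ and $v_j^t\le6E$. Thus $\|g_j^s\|+\|g_j^t\|\le CE$. The sum in (12) equals
$$\sum_{s\le r<t}\langle g_j^r,c_j^{r+1}-c_j^r\rangle-\langle g_j^s,c_j^t-c_j^s\rangle,$$
and each of these two terms is at most $CE$ in absolute value. So (12) holds again.

Now take $\theta\in(0,1]$ and $y^T=0$. Let a move of $j$ add $\rho_t\theta G_j^{t^*}$ to $y_j^t$. By (8), this sequence is of the kind considered in Step 3. Prescribe the strategies and marginal payoffs
$$x_j^t=(c_j^t,y_j^t),\qquad\nabla_jP(x^t)=(g_j^t,\theta G_j^t).$$
By (4), (9), (11) and (12), the extension theorem applies with $\lambda=C(\delta+\theta)$. For small $\delta$ and $\theta$, it yields a function $P$ whose gradient has Lipschitz constant at most $\frac12$. By construction, for $t\ge T$ the mover $j$ satisfies
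$$x_j^{t+1}=x_j^t+\rho_t\nabla_jP(x^{t^*}). \tag{13}$$
Extend the sequence back to time $0$ by solving (13) for $x^t$. This is explicit under (A). Under (G) it is possible by the contraction principle.

Give every player the payoff $P$. Let $X_j$ be a ball containing all the $x_j^t$ at distance at least $1$ from its boundary. When $t^*=t$, equation (13) is rule (G). When $t^*=t+1$, it is the first-order condition for the strictly concave problem in (A). Finally, $m_i(x^t)\ge\theta G_i^t$ for $t\ge T$, so (8) gives the assertion.

*Step 5: Completion for (C).* Put $c_j^t=\kappa\Gamma_j(\sigma_j^t)$ for a small $\kappa>0$. Start from $y^0=0$. Let a move of $j$ add $\rho_t(1-y_j^t)$ to $y_j^t$ if $G_j^t>0$, and nothing otherwise. The stepsizes used in these additions are at most $\frac12$ and have a finite sum. Hence $\sup_ty_j^t<1$.

By (9) and the extension theorem, there is a function $R(c,y)$ with Lipschitz gradient such that $\nabla R(c^t,y^t)=(0,G^t)$. Its values along the sequence are nondecreasing.

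Let $X_j$ be the product of the unit ball of $\mathbb R^{n+12}$ and the unit disc. The ball holds $c_j$ and one spare coordinate. The disc holds $y_j$ and another. Both spare coordinates start at $0$, and $R$ does not depend on them.

For the mover $j$ at time $t$, put $\tilde c=c_j^t+(c_j^{t+1}-c_j^t)/\rho_t$. Because $\inf M_k>0$, a small $\kappa$ ensures $\|c_j^t\|<1$ and $\|\tilde c\|<1$ at all times. Define the target $\tilde x_j^t$ to have ball component
$$\Big(\tilde c,\sqrt{1-\|\tilde c\|^2}\Big)$$
and disc component
$$(1,0)\quad\text{if }G_j^t>0,\qquad\Big(y_j^t,\sqrt{1-(y_j^t)^2}\Big)\quad\text{if }G_j^t=0.$$
Moving a fraction $\rho_t$ toward these targets defines a sequence $x^t\in X$ with the prescribed coordinates $c^t$ and $y^t$.

It remains to make the targets unique maximizers. One linear function of $x^t$ equals $\sum_j\exp(-\sigma_j^t)$, which strictly decreases with $t$. So each $x^t$ is at positive distance from the set of all the others. Choose a smooth, compactly supported function $\varphi_t$ that vanishes near the other points and has $\varphi_t(x^t)=-1$. Require its gradient at $x^t$ to be $\tilde x_j^t$ in the mover's coordinates and zero elsewhere. Put
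$$P=R+\sum_t\eta_t\varphi_t,$$
where the $\eta_t>0$ decrease strictly and so fast that $\sum\eta_t\|\varphi_t\|_{C^2}<\infty$.

The gradient of $P$ is Lipschitz. On each of the mover's two factors, its value at $x^t$ is a positive multiple of his target, which is a unit vector. So $\tilde x_j^t$ is the unique maximizer of the linearized payoff. Also,
$$P(x^{t+1})-P(x^t)\ge\eta_t-\eta_{t+1}>0.$$
With common payoff $P$, we have $m_i(x^t)\ge G_i^t(1-y_i^t)$, so (8) gives the assertion. Multiplying $P$ by a small positive number makes $K\le1$ and preserves the play. □

**Proof of necessity in Theorems 1 and 2.** Apply Proposition 2 to the relay furnished by Lemma 1. If infinitely many labels are nonzero, some cluster point is not stationary. If all labels are nonzero, no cluster point is stationary. □

**Remark.** (An integral test) With $\ell$ defined by (3), a schedule is quasi-cyclic if and only if
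$$\int_0^\infty\frac{du}{\ell(u)^2}=\infty.$$
Indeed, the integral is comparable to the series $\sum1/\ell_k$ in the proof of Lemma 1. Divergence of that series gives (1). Convergence gives a slow relay with nonzero labels, which rules out weak safety and hence (1). □

## 6 Familiar Schedules and Fictitious Play

Any constant stepsize can be normalized to $1$ by rescaling payoffs. Call a block of consecutive moves a *round* if every player moves in it.

**Corollary 1** *(Constant stepsizes) Let $\rho_t\equiv1$, and let the rule be (G) or (A). The schedule is safe if and only if, for some $p$, any $p$ consecutive moves form a round. It is weakly safe if and only if the moves can be divided into consecutive rounds whose lengths satisfy $\sum1/p_k=\infty$.*

**Proof.** The first statement is immediate from Theorem 1. Rounds have $\mu\ge1$, so the second condition implies (1).

Conversely, suppose (1) holds, and drop the intervals with $\mu(J_k)=0$. Each remaining interval has an integer in its interior. Number them from left to right, and enlarge each minimally to an interval $\hat J_k$ with integer endpoints. Then $\hat J_k$ is a round, and
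$$\min\{\mu(J_k),1/|J_k|\}\le\frac3{|J_k|+2}\le\frac3{|\hat J_k|}.$$
The intervals $\hat J_k$ and $\hat J_{k+2}$ do not overlap. Keep a residue class of $k$ modulo $4$ along which $\sum1/|\hat J_k|$ diverges. The gaps between the retained rounds are rounds too. Attach the initial moves to the first round. □

**Corollary 2** *(Two players) For $n=2$, every schedule is weakly safe for (G) and (A). Every schedule with $\sum\rho_t^2<\infty$ is weakly safe for (C).*

**Proof.** Fix $M\in(0,1]$. If $\tau_1([u,u+M))=M/2$ for arbitrarily large $u$, infinitely many disjoint intervals of length $M$ have $\mu=M/2$. Otherwise, by continuity, the same player is least active in all late intervals of length $M$, and his total activity is infinite. In both cases there are disjoint intervals of length $M$ with $\sum\mu(J_k)=\infty$. They also satisfy (1). □

Two blocks are likewise exceptional for exact coordinate search [6].

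**Corollary 3** *(Different learning rates) Suppose that at stage $s=1,2,\dots$ every player $i$ moves once, in any order, with stepsize $s^{-\alpha_i}$. Let $\alpha_i\in[0,1]$ under (G) and (A), and $\alpha_i\in(\frac12,1]$ under (C). The schedule is weakly safe. It is safe if and only if all the exponents are equal.*

**Proof.** Stage $s$ occupies an interval of length at most $n$, with $\mu=s^{-\max_i\alpha_i}$. Under (C) these lengths tend to zero. This gives weak safety. If the exponents agree, each player occupies a fraction $1/n$ of every stage, which gives safety. Otherwise, the fraction occupied by the slowest player tends to zero, so $\mu([u,u+M])\to0$ for every $M$. □

**Remark.** Theorem 8 of [4] therefore fails already for two players with stepsizes $s^{-2/3}$ and $s^{-1}$. Its proof passes from inequality (35) to condition (33) of that paper. This requires the accumulated stepsizes of all players to be small over late intervals whenever those of one player are, which is the finely almost cyclic property. With that property added their argument applies, and Theorem 2 shows that nothing weaker will do. Their corollary on fictitious play uses common stepsizes, which have the property. □

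Failure is not confined to the games of Section 5. Let three players choose between $+1$ and $-1$. Everybody receives $3$ if all agree, and $-1$ otherwise. If $x_i\in[-1,1]$ is the mean action of player $i$, the common payoff is
$$P(x)=x_1x_2+x_2x_3+x_3x_1. \tag{14}$$
The origin is the only interior stationary point.

In the next two examples the players take turns, each making a *run* of consecutive moves. Before run $k=0,1,\dots$, the mover holds $z_k$, the next mover holds $z_{k+1}$, and the third holds $z_{k+2}$. The run replaces $z_k$ by $z_{k+3}$. We write $z_k=(-1)^kr_k$.

If $r_k\to r\in(0,1)$, every cluster point has one coordinate equal to $r$, one equal to $-r$, and one between them. None is an equilibrium. This hexagon is the one found by Powell [12] for a penalized version of (14).

**Example 1** *(Gradient play in long runs)* Let run $k$ have total stepsize $M_k$, with $\sum1/M_k<\infty$. In the interior, both (G) and (A) give
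$$z_{k+3}=z_k+M_k(z_{k+1}+z_{k+2}),\qquad\text{that is,}\qquad r_{k+1}-r_{k+2}=\frac{r_k+r_{k+3}}{M_k}.$$
Choose $k_0$ with $\sum_{k\ge k_0}1/M_k\le\frac14$. The right sides of
$$r_{k_0}=\frac12,\qquad r_{k+1}=\frac12+\sum_{l\ge k}\frac{r_l+r_{l+3}}{M_l}\quad(k\ge k_0)$$
define a contraction on sequences with values in $[\frac12,1]$. Its fixed point solves the recursion and tends to $\frac12$. Extend it back to $k=0$, and scale it so that all $|z_k|\le\frac12$. The resulting play has no equilibrium among its cluster points. □

**Example 2** *(Fictitious play with almost equal activity)* In game (14), let $x_i$ be the average of player $i$'s own past actions, including a prior of weight $N$. His *count* is $N$ plus his number of moves. A move that raises his count to $N'$ has stepsize $1/N'$.

Fix $a\in(0,\frac14]$ and an integer $N\ge12/a^2$. Start from any numbers $3a\ge r_0>r_1>r_2\ge2a$. As long as $r_{k+1}>r_{k+2}$, the unique best reply in run $k$ is $(-1)^{k+1}$. Repeating it raises $(-1)^{k+1}x_i$ from $-r_k$ toward $1$. End the run at the last value below $r_{k+2}$. If $N_k$ is the mover's count at the start of the run, then
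$$r_{k+2}-\frac2{N_k}\le r_{k+3}<r_{k+2},\qquad N_{k+3}=f_kN_k,\qquad f_k:=\frac{1+r_k}{1-r_{k+3}}.$$

By induction, $r_k\ge a$ for all $k$. Indeed, while this holds we have $N_k\ge N(1+a)^{\lfloor k/3\rfloor}$. The total decrease from $r_2$ is then at most $6(1+a)/(aN)\le a$.

So $r_k$ decreases to a positive limit, and no cluster point is an equilibrium. There are no ties, and every move is a strict improvement. Moreover, the factors $f_k$ decrease, so the three counts interlace. At all times the ratio of any two counts is at most $f_0\le(1+3a)/(1-3a)$. This bound can be made arbitrarily close to $1$. □

Very unequal activity can, by contrast, be harmless. Suppose that after $t$ moves the count of each player $i$ is asymptotic to $b_it^{\alpha_i}$, with $b_i,\alpha_i>0$. His accumulated stepsize is then $\alpha_i\log t+\text{const}+o(1)$, so the schedule is finely almost cyclic. By Theorem 2, fictitious play approaches the set of Nash equilibria in every finite weighted potential game.

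## 7 Games in Which Timing Is Irrelevant

In our examples, some players drift through their own equilibria and thereby change the regret of an outsider. This mechanism is the only source of failure.

For a proper, possibly empty, subset $S\subset I$, define a *slide of $S$* to be a connected set of profiles on which $x_{-S}$ is constant and all members of $S$ have zero regret.

**Proposition 3** *(Unrestricted schedules) Consider a smooth potential game. Suppose that on every slide of every $S$, the regret of each player outside $S$ is either everywhere zero or everywhere positive. Then, under each of the three rules and its standing assumptions, every schedule gives only stationary cluster points.*

**Proof.** Choose a cluster point $\bar x$ for which $S=\{i:m_i(\bar x)=0\}$ has the fewest members, and suppose $S\ne I$. Let $Z$ be the largest slide of $S$ through $\bar x$. It is compact. The outsiders' regrets are bounded away from zero on some closed $\eta$-neighborhood $B$ of $Z$.

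By Proposition 1, the moves that outsiders make from profiles in $B$ have finite total stepsize and finite total length. In particular, play leaves $B$ infinitely often.

Consider ever later stretches of play that start ever closer to $\bar x$ and end just before leaving $B$. Since $\Delta_t\to0$, a subsequence converges in the Hausdorff metric to a connected set $Z'\subset B$ of cluster points. This set contains $\bar x$ and a point at distance $\eta$ from $Z$, and $x_{-S}$ is constant on it. On $Z'$ only members of $S$ can have zero regret. By the choice of $S$, all of them do. Thus $Z'$ is a slide through $\bar x$ that is not contained in $Z$, a contradiction. □

The hypothesis holds if all slides are single points. It also holds if the game has a differentiable concave weighted potential, by an argument like that of Mangasarian [8]. Two points $x,x'$ of a slide then both maximize $P(\cdot,x_{-S})$. Hence $z\mapsto P(z)-\langle\nabla P(x),z\rangle$ is maximal over $X$ at both points. The first-order condition at $x'$ gives $m_i(x')\le m_i(x)$ for $i\notin S$, and symmetry gives equality.

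## 8 Concluding Remarks

A potential does not by itself free the players from coordinating their timing. For the three rules studied here, Theorems 1 and 2 give the exact amount of coordination needed when nothing is known about the game beyond smoothness and the existence of a potential.

Smaller classes of games can admit more schedules, as Proposition 3 shows. For finite games our conditions remain sufficient, and Examples 1 and 2 show that some condition is needed. We have not determined the exact one. Nor have we determined which schedules succeed from almost every initial profile.
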